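# Bounding Nonproperness of Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** To classify data by the number of positive critical points of a likelihood function, one computes the discriminant locus and the nonproperness set of the likelihood equations. Tang, Xia and Zhao speed up the second computation by interpolating the factors of its defining polynomial separately, and they ask whether redundant factors can be filtered out in advance. In this work, we bound what factoring and filtering can save. For a hypersurface model of degree $d$ with $n\ge5$ states, we prove that the nonlinear factors have total degree at most $d\max_j\binom{n-2}{j}(d-1)^j$. Quadrics attain this bound. For every $d\ge3$, we construct a model with a dense irreducible factor of degree $\Omega(d^{n-1}/\sqrt n)$ that no filter may discard. This matches the upper bound up to a constant factor when either $n$ or $d$ is fixed. We also give a filter, which discards every factor for all nine testing models of Tang, Xia and Zhao.

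**Keywords:** Real root classification; Nonproperness; Likelihood equation; Degree bound; Conormal variety

## 1. Introduction

**Background** Write $p_+=p_1+\cdots+p_n$, $\mathbb A=\{p\in\mathbb C^n\mid p_+=1\}$ and $\Delta=\mathbb A\cap\mathbb R^n_{>0}$. Let homogeneous polynomials $g_1,\dots,g_s\in\mathbb Q[p]$ define an irreducible, generically reduced variety $X\subset\mathbb A$ of codimension $s$. The likelihood equations of the model $X\cap\Delta$ are

$$u=p*\Big(\lambda_1\mathbf 1+\sum_{j=1}^s\lambda_{j+1}\nabla g_j(p)\Big),\qquad p\in X,\tag{1.1}$$

where $*$ is the coordinatewise product and $u$ is the data vector. Let $\nu(u)$ be the number of *positive solutions*, that is, real solutions with $p\in\Delta$.

For positive data, $\nu$ is locally constant outside two algebraic cones (Lazard and Rouillier, 2007; Rodriguez and Tang, 2017). One is the discriminant locus $\mathcal V_J$, where solutions collide. The other is the nonproperness set $\mathcal V_\infty$, where solutions escape to infinity. Let $w$ be the polynomial defining $\mathcal V_\infty$. We call a factor of $w$ *essential* if $\nu$ jumps across it away from $\mathcal V_J$ (see Definition 2.1).

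**Example 1.1.** For singular symmetric $3\times3$ matrices, $w$ has seven linear factors and one cubic factor, and only the cubic has positive zeros (Tang et al., 2026, Example 1.1). We will see that even the cubic is not essential. In contrast, let
$$g=(p_1-p_2)^2p_+^{10}-\varepsilon^2(p_1+p_2)^2\big((p_1+p_2)p_3-p_4^2\big)^5,$$
with $\varepsilon>0$ small. Then $\nu(u)=2$ if $(u_1+u_2)u_3>u_4^2$, and $\nu(u)=0$ if $(u_1+u_2)u_3<u_4^2$. Here the two positive solutions disappear through $\mathcal V_\infty$; see Section 3.5.

**Challenge** Tang et al. (2026) interpolate the linear factors of $w$ separately from $NLFactor$, the product of its nonlinear $\mathbb Q$-irreducible factors. The savings are large. For the $3\times3$ determinant, a cubic with nine states, they need 57 samplings instead of 502,440. In their Section 5, they ask whether redundant factors can be filtered out beforehand.

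To know how far this approach can go, one needs the worst-case size of the factors that remain. For a single invariant of degree $d$, the general estimate of Jelonek (2006) gives $\deg w\le d(d+1)^{n-1}$. We are not aware of a lower bound for likelihood equations in terms of $n$ and $d$.

**Problem Statement** Among hypersurface models of degree at most $d$ with $n$ states, determine the largest degree of $NLFactor$ and the largest degree of an essential factor.

**Contribution** The main results are the following; see also Table 1.

- (a) We prove an upper bound on $\deg NLFactor$, which is exact for quadrics (Theorems 2.2 and 2.3).
- (b) For all $d\ge3$ and $n\ge5$, we construct an essential irreducible factor of degree at least $d^{n-1}/(3750\sqrt n)$ in which every monomial occurs (Theorem 2.3). Since $\deg w<2d^{n-1}$ always holds, factoring and filtering together lower the worst-case degree by a factor of at most $O(\sqrt n)$. For one cubic with nine states, the algorithm of Tang et al. needs more than $10^{11}$ samplings.
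- (c) We show that essential factors arise only from singularities of the conormal variety in codimension one (Theorem 2.5). For quadrics, and for all nine testing models of Tang et al., no factor is essential.

| Range ($n\ge5$) | Largest degree of $NLFactor$ | Largest degree of an essential factor |
|---|---|---|
| $d=2$ | $2\binom{n-2}{\lfloor (n-2)/2\rfloor}$ | none exists |
| $d\ge3$ fixed, $n\to\infty$ | $\Theta(d^{n}/\sqrt n)$ | $\Theta(d^{n}/\sqrt n)$ |
| $n$ fixed, $d\to\infty$ | $\Theta(d^{n-1})$ | $\Theta(d^{n-1})$ |

*Table 1. Worst cases over hypersurface models of degree at most $d$.*

Several ingredients come from earlier work.

- Sattelberger and van der Veer (2023) show that critical points leave a smooth very affine variety only over rational hyperplanes. Lemma 2.6 is a version of their residue argument. Horobeț and Rodriguez (2017) place the data with a singular critical point inside a Hadamard product. We bound the degree of this locus using a classical relation between polar degrees (see Piene, 1978). Theorem 2.2(ii) adapts Jelonek's method.
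- The bundle in Lemma 3.1(i) is standard (Hoşten et al., 2005; Huh and Sturmfels, 2014), and the hypersurface in Lemma 3.1(ii) is a data locus in the sense of Horobeț and Rodriguez (2020). The new step is to make it an essential factor for a single invariant of low degree.
- For the Euclidean distance to a plane curve, Joița et al. (2024) and Siersma (2026) describe the bifurcations caused by singular points, including the birth of two critical points at a $(2,5)$-cusp. Lemma 3.5 is a likelihood analogue in higher dimension.
- For the Grassmannian $\mathrm{Gr}(2,4)$, Friedman (2026, Proposition 3.1) shows by a symbolic computation that the discriminant alone controls $\nu$. Theorem 2.5 gives a general criterion.

**Structure of the Paper** Section 2 states the theorems and proves the upper bound and the filter. Section 3 constructs the extremal models and proves the lower bounds. Section 4 applies the filter to the testing models. Section 5 discusses what remains open.

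## 2. Theorem

The results are stated in Section 2.1. Theorems 2.2 and 2.5 are proved in Sections 2.2 and 2.3. For intersection theory, we refer to Fulton (1998).

### 2.1. Bounds for Nonproperness Sets

A *hypersurface model* has $s=1$ and an invariant $g$ that is irreducible over $\mathbb C$. Throughout, $n\ge3$. Summing (1.1) and using Euler's identity gives $\lambda_1=u_+$. Put $L_u=\sum_iu_i\log p_i$. If no $u_i$ is zero, then (1.1) says that $dL_u=\sum_j\lambda_{j+1}dg_j$ at $p\in X$, with differentials taken on $\mathbb A$.

The set $\mathcal V_\infty$ consists of the limits of data along unbounded sequences of complex solutions. It is Zariski closed (Lazard and Rouillier, 2007, Lemma 2). We let $w\in\mathbb Q[u]$ be the square-free equation of its codimension-one part. A solution is *degenerate* if the Jacobian determinant of the system with respect to $(p,\lambda)$ vanishes there. The set $\mathcal V_J$ is the Zariski closure of the data having a degenerate solution.

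**Definition 2.1 (Essential Factor).** An irreducible factor $w_0$ of $w$ is *essential* if there is $u^*\in\Delta\setminus\mathcal V_J$, with $w_0(u^*)=0$ and $\nabla w(u^*)\neq0$, near which $\nu$ takes different constant values on the two sides of $\{w_0=0\}$.

Every description of $\nu$ by polynomial sign conditions must use a multiple of each essential factor. Define
$$B(n,d)=d\max_{1\le j\le n-2}\binom{n-2}{j}(d-1)^j .$$

**Theorem 2.2.** *Let $d\ge2$. Every hypersurface model of degree at most $d$ satisfies*

- *(i) $\deg NLFactor\le B(n,d)\le d^{n-1}\min\big(1,\sqrt{d/(n-2)}\big)$, and*
- *(ii) $\deg w\le1+d+\cdots+d^{n-1}$.*

**Theorem 2.3.** *Let $n\ge5$.*

- *(i) For some quadric model, $w$ has a factor in $\mathbb Q[u]$ of degree $B(n,2)$ that is irreducible over $\mathbb C$.*
- *(ii) For every $d\ge3$, some hypersurface model of degree at most $d$ has an essential factor $w_0\in\mathbb Q[u]$ that is irreducible over $\mathbb C$, has degree*
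$$D\ge\frac{d^{n-1}}{3750\sqrt n},$$
*and contains all $\binom{D+n-1}{n-1}$ monomials of degree $D$.*

**Corollary 2.4.** *Let $n\ge5$ and $d\ge3$. Over hypersurface models of degree at most $d$, the largest number of samplings that Algorithm 5 of Tang et al. (2026) spends on $NLFactor$ lies between $\binom{D+n-2}{n-2}$ and $\binom{B(n,d)+n-2}{n-2}$. It is $\Theta(d^{(n-1)(n-2)})$ for fixed $n$, and $d^{\,n^2-O(n\log n)}$ for fixed $d$. For fixed $d$, any algorithm that writes out the essential factors in expanded form needs at least $d^{\,n^2-O(n\log n)}$ steps in the worst case.*

The filter applies for every $s$. Let $\Lambda\subset\mathbb A\times\mathbb C^n$ be the *conormal variety*, the closure of the set of pairs $(p,\xi)$ with $p\in X$ nonsingular and $\xi\in\operatorname{span}_j\nabla g_j(p)$. It is irreducible of dimension $n-1$. Put $\Psi(p,\xi)=p+p*\xi$. Let $\Lambda^+$ be the set of real points of $\Lambda$ with $p\in\Delta$ and $\Psi(p,\xi)\in\Delta$.

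**Theorem 2.5.** *Let $K=\Psi(\Lambda^+\cap\operatorname{Sing}\Lambda)$. For each connected component $\mathcal C$ of $\Delta\setminus(\mathcal V_J\cup K)$, the function $\nu$ is constant on $\mathcal C\setminus\mathcal V_\infty$. If $\dim(\Lambda^+\cap\operatorname{Sing}\Lambda)\le n-3$, then the same holds for each component of $\Delta\setminus\mathcal V_J$, and no factor of $w$ is essential.*

### 2.2. Proof of Theorem 2.2

Lemma 2.6 will show that nonlinear factors come from singular points of the model. Lemma 2.7 limits the total contribution of these points.

We also use the following standard fact (Fulton, 1998, Chapter 3). Let $V\subset\mathbb P^{n-1}$ be a variety of dimension $m$, and let $d_0,\dots,d_k\ge1$. On the bundle of lines $\mathbb P(\bigoplus_i\mathcal O_V(-d_i))$, the sheaf $\mathcal O(1)$ is very ample, of degree

$$\deg V\cdot h_m(d_0,\dots,d_k),\tag{2.1}$$

where $h_m$ is the complete homogeneous symmetric polynomial.

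**Lemma 2.6.** *Consider complex solutions of (1.1) with $u^{(j)}\to u\in(\mathbb C^*)^n$ and $p^{(j)}\to p\in(\mathbb C\cup\{\infty\})^n$. If $p\notin(\mathbb C^*)^n$, then $u$ lies on a rational hyperplane through the origin. If $u\in\Delta$ and $p\in\overline\Delta$, then $p\in\Delta$.*

*Proof.* By curve selection, there is an arc $(u(t),p(t))$, meromorphic at $t=0$ and tending to $(u,p)$, that solves (1.1) for some $\lambda$ at each small $t\ne0$. Since $p(t)\in X$, we have $\sum_iu_i(t)p_i'(t)/p_i(t)=0$. Taking residues gives
$$\sum_iu_i\operatorname{ord}_tp_i(t)=0 .$$
If $p\notin(\mathbb C^*)^n$, some order is nonzero. If $p\in\overline\Delta$, all orders are nonnegative, and $u\in\Delta$ forces them to vanish. ∎

Let $g$ have degree $d\ge2$. Let $\Gamma\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$ be the closure of the graph of $[p]\mapsto[\nabla g(p)]$ on $\{g=0\}$. Write $H,H'$ for the hyperplane classes of the two factors. Let the $E_i$ be the irreducible components of $\Gamma\cap\{\nabla g(p)=0\}$.

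**Lemma 2.7.** *Each $E_i$ has dimension $n-3$, and the nonnegative numbers $e_j=\sum_iE_i\cdot H^{n-2-j}H'^{\,j-1}$ satisfy*
$$\sum_{j=1}^{n-2}\frac{e_j}{(d-1)^j}\le d .$$

*Proof.* At $([p],[\xi])\in\Gamma$ we have $\nabla g(p)=\rho\,\xi$. This defines a nonzero section $\rho$ of $\mathcal O_\Gamma(d-1,-1)$ with zero set $\bigcup_iE_i$. Hence $((d-1)H-H')\cdot\Gamma=\sum_im_iE_i$, with all $m_i\ge1$.

Put $\delta_j=\Gamma\cdot H^{n-2-j}H'^{\,j}$. Then $e_j\le(d-1)\delta_{j-1}-\delta_j$. After division by $(d-1)^j$, the right sides telescope to a sum that is at most $\delta_0=d$. ∎

**Proof of Theorem 2.2.** The bounds increase with $d$, so we may take $d=\deg g$. For a linear $g$, the first paragraph below shows that $NLFactor=1$.

(i) Let $u\in\mathcal V_\infty$ lie on no rational hyperplane, and take an unbounded sequence of solutions whose data tend to $u$. By Lemma 2.6, we may assume $p^{(j)}\to p\in(\mathbb C^*)^n$ and $\lambda_2^{(j)}\to\infty$. By (1.1), $\lambda_2^{(j)}\nabla g(p^{(j)})$ has a finite limit $\xi$. Hence $\nabla g(p)=0$ and
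$$u=p*(u_+\mathbf 1+\xi),\qquad\text{where }\ \xi=0\ \text{ or }\ ([p],[\xi])\in\textstyle\bigcup_iE_i .$$

Let $\widehat E_i\subset\mathbb P^{n-1}\times\mathbb P^n$ be the closure of $\{([p],[\alpha:\xi])\mid([p],[\xi])\in E_i\}$. It has dimension $n-2$, and the hyperplane $\alpha=0$ cuts it in $E_i$. Also $\widehat E_i\cdot H^{n-2}=0$, since its first projection has dimension at most $n-3$. In the Segre embedding, therefore,
$$\sum_i\deg\widehat E_i=\sum_i\widehat E_i\cdot(H+H')^{n-2}=\sum_{j=1}^{n-2}\binom{n-2}{j}e_j\le B(n,d),$$
by Lemma 2.7.

No complex component of $\{NLFactor=0\}$ is a rational hyperplane. So the points $u$ considered above are Zariski dense in each component. Each component is thus the closure of the image of some $\widehat E_i$ under $p*(\alpha\mathbf 1+\xi)$. This map is a linear projection of the Segre embedding, so it does not increase degrees. Hence $\deg NLFactor\le B(n,d)$.

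The ratio $B(n,d)/d^{n-1}$ is a binomial probability, so it is at most $1$. Put $\beta=(d-1)/d^2\ge1/(2d)$. Fourier inversion bounds this probability by
$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\beta\sin^2\tfrac t2\big)^{\frac{n-2}2}dt\le\frac1{2\pi}\int_{\mathbb R}e^{-2(n-2)\beta t^2/\pi^2}dt\le\sqrt{\frac d{n-2}} .$$

(ii) Let $p^{[d]}$ be the vector of all monomials of degree $d$. Let $S$ be the closure of $\{(\lambda_1p,\lambda_2p^{[d]})\mid p\in X,\ \lambda\in\mathbb C^2\}$. By (2.1), $S$ is an $n$-dimensional cone of degree $N_0=d\,h_{n-2}(1,d)=d+\cdots+d^{n-1}$. Both $u$ and $\lambda_2=\lambda_2p_+^d$ are linear functions on $S$.

Take a countable Zariski dense subset of $\mathcal V_\infty\setminus\{u_+=0\}$. Each of its points is the limit of $u$ along an unbounded sequence in $S$. A linear form $y$ chosen outside countably many hyperplanes is unbounded along all these sequences.

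The image of $S$ under $(u,y)$ satisfies a nonzero equation $\sum_{i\le e}a_i(u)y^i=0$ of degree at most $N_0$, with $a_e\neq0$. Its roots $y$ are locally bounded where $a_e(u)\ne0$. So $u_+a_e$ vanishes on $\mathcal V_\infty$. In particular, $\mathcal V_\infty\neq\mathbb C^n$ and $\deg w\le N_0+1$. ∎

### 2.3. Proof of Theorem 2.5

The idea is to follow positive solutions through the singular points of $X$ by lifting them to $\Lambda$. On $\Lambda$ we have $\sum_ip_i\xi_i=0$, so $\xi$ is determined by the covector it induces on $\mathbb A$. Thus $\Lambda$ is a Lagrangian subvariety of $T^*\mathbb A$. For $p\in\Delta$ and $u\in\mathbb A$, the equation $\Psi(p,\xi)=u$ means $\xi=dL_u(p)$.

**Lemma 2.8.** *Let $(p,\xi)$ be a real nonsingular point of $\Lambda$ with $p\in\Delta$. Then $d\Psi$ is invertible at $(p,\tau\xi)$ for all but finitely many real $\tau\neq0$.*

*Proof.* Let $T$ be the real tangent space at $(p,\xi)$. The tangent space at $(p,\tau\xi)$ is $\{(v,\tau\eta)\mid(v,\eta)\in T\}$. Since $T$ is Lagrangian, $\eta'(v)=0$ whenever $(0,\eta')$ and $(v,\eta)$ lie in $T$. So $\eta(v)$ depends only on $v$, and $|\eta(v)|\le C|v|^2$ for some constant $C$.

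A vector $(v,\tau\eta)\in\ker d\Psi$ is tangent to the graph of $dL_u$, where $u=p+\tau p*\xi$. That is, $\tau\eta=\operatorname{Hess}L_u(v,\cdot)$. Hence
$$\tau\eta(v)=-\sum_i(1+\tau\xi_i)v_i^2/p_i .$$
For small $\tau\ne0$, this forces $v=0$, and then $\eta=0$. So the determinant of $d\Psi$, computed in a basis of $T$, is a nonzero polynomial in $\tau$. ∎

**Proof of Theorem 2.5.** Points of $\Lambda$ are limits of complex solutions. So $\Psi:\Lambda^+\to\Delta$ is proper by Lemma 2.6, and $K$ is closed in $\Delta$.

Let $E$ be the part of $\Lambda$ over $\operatorname{Sing}X$. It contains $\operatorname{Sing}\Lambda$. We claim that $\Psi(E)\subset\mathcal V_\infty$. Indeed, approach a point of $E$ by solutions. If the multipliers are unbounded, we are done. Otherwise we obtain a solution at a singular point. There the $\nabla g_j$ are dependent, so this solution lies on a line of solutions.

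It follows that $K\subset\mathcal V_\infty$. It also follows that, for $u\in\Delta\setminus\mathcal V_\infty$, the fiber of $\Lambda^+$ over $u$ has exactly $\nu(u)$ points.

Let $\Sigma$ be the semialgebraic set of points of $E\cap\Lambda^+$ where $\Lambda$ is nonsingular and $d\Psi$ is not invertible. The lines $\{(p,\tau\xi)\}$ in $E$ form a family of dimension at most $n-3$. Each meets $\Sigma$ in a finite set, by Lemma 2.8. The part of $E$ with $\xi=0$ also has dimension at most $n-3$. Hence $\dim\Sigma\le n-3$.

The set $\mathcal C'=\mathcal C\setminus\overline{\Psi(\Sigma)}$ is therefore connected, and it contains $\mathcal C\setminus\mathcal V_\infty$. Over $\mathcal C'$, the map $\Psi$ is a local diffeomorphism: on $E$ because we removed $K$ and $\Psi(\Sigma)$, and off $E$ because we removed $\mathcal V_J$. Being proper, it has fibers of constant size. This proves the first claim. For the second, a closed semialgebraic set $K$ of dimension at most $n-3$ disconnects no component of $\Delta\setminus\mathcal V_J$. ∎

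## 3. Construction

Section 3.1 produces hypersurfaces of large degree from smooth complete intersections. Section 3.2 treats quadrics. The models for $d\ge3$ are defined in Section 3.3 and verified in Section 3.4. Examples follow in Section 3.5.

### 3.1. Smooth Complete Intersections

Call forms $F_1,\dots,F_k$ *transversal* if, at each nonzero point of $\mathbb C^n$, those among $p_1,\dots,p_n,p_+,F_1,\dots,F_k$ that vanish have independent differentials. Let $k\le n-2$. By Bertini's theorem, general forms are transversal, and so are general forms through a given point of $\Delta$. Any subset of transversal forms defines a smooth irreducible projective variety. We use the same letter for a projective variety and its affine cone.

Fix transversal forms of degrees $d_1,\dots,d_k$, and let $Y$ be their zero set. Let $\mathcal L\subset Y\times\mathbb P^{n-1}$ consist of the pairs $([p],[u])$ with

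$$u=p*\Big(\alpha_0\mathbf 1+\sum_{j=1}^k\alpha_j\nabla F_j(p)\Big)\quad\text{for some }\alpha.\tag{3.1}$$

Let $\Phi:\mathcal L\to\mathbb P^{n-1}$ be the second projection. For a form $G$, put $Z=Y\cap\{G=0\}$, let $\mathcal L_Z$ be the part of $\mathcal L$ over $Z$, and put $W=\Phi(\mathcal L_Z)$.

**Lemma 3.1.**

- *(i) We have $\mathcal L=\mathbb P\big(\mathcal O_Y(-1)\oplus\bigoplus_j\mathcal O_Y(-d_j)\big)$, and $\Phi$ is finite.*
- *(ii) Let $k\le n-3$, and let $G$ be a general form of degree $c$. Then $\Phi$ maps the irreducible variety $\mathcal L_Z$ birationally onto $W$, which is a hypersurface of degree*
$$D=c\,d_1\cdots d_k\,h_{n-2-k}(1,d_1,\dots,d_k).\tag{3.2}$$
*Its equation contains every monomial of degree $D$, and $Y\not\subset W$.*

*Proof.* (i) Note that $u_+=\alpha_0p_+$ in (3.1). Suppose the right side of (3.1) is zero. Then $\alpha_0p_+=0$, and $\alpha_0dp_++\sum_j\alpha_jdF_j$ is a combination of the $dp_i$ with $p_i=0$. Transversality gives $\alpha=0$. So $\mathcal L$ is the stated bundle, and $\Phi^*\mathcal O(1)=\mathcal O(1)$ is ample. Hence $\Phi$ is finite.

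(ii) The map $\Phi$ is flat, being finite between smooth varieties of dimension $n-1$. So $G$ has a norm $R_G(u)$. This is a form whose coefficients are polynomials in those of $G$, and its divisor is $\Phi_*\operatorname{div}(G)$. By (2.1) and the projection formula, it has degree $D$.

We need three Zariski open properties: $R_G$ has all monomials, it does not vanish on $Y$, and it is irreducible. It suffices to find one $G$ for each.

For $G=p_+^c$, the divisor of $R_G$ is supported on $u_+=0$. So $R_G$ is a nonzero multiple of $u_+^D$, which has the first two properties.

For the third, choose $u^0$ over which $\Phi$ is unramified. Near $u^0$, the norm is a unit times $\prod_iG(p^{(i)}(u))$. Here the $p^{(i)}$ are local submersions to $Y$ with distinct values at $u^0$. Take $G$ general among the forms vanishing at $p^{(1)}(u^0)$. Then $Z$ is smooth and irreducible, so $R_G$ is a power of an irreducible form. It vanishes to order one at $u^0$, so it is irreducible. ∎

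### 3.2. Quadric Models

**Proof of Theorem 2.3(i).** Let $k=\lceil n/2\rceil$, so that $3\le k\le n-2$. Fix a rational point $p^0\in\Delta$ and a general rational linear form $F_1$ vanishing there. For small $\varepsilon>0$, the vector $u^0=p^0*(\mathbf 1+\varepsilon\nabla F_1)$ is positive, and $F_1(u^0)\ne0$.

By Lemma 3.1(i) for the single form $F_1$, only finitely many points of $\{F_1=0\}$ lie over $u^0$. Choose general rational linear forms $F_2,\dots,F_k$ through $p^0$, with $F_2$ vanishing at none of the other points.

For these $k$ forms, $\mathcal L=Y\times\mathbb P^k$. Write $\alpha'=(\alpha_1,\dots,\alpha_k)$. Every point of the finite fiber $\Phi^{-1}(u^0)$ has $\alpha'\ne0$, because $u^0\notin Y$. Only the point over $p^0$ has $\alpha'$ proportional to $(1,0,\dots,0)$. That point is reduced, because $L_{u^0}$ has negative definite Hessian on $Y\cap\Delta$.

Choose an invertible symmetric rational matrix $Q$ such that $\alpha'^{\top}Q\alpha'$ vanishes at this point of the fiber and at no other. Put $\mathcal L'=Y\times\{\alpha'^\top Q\alpha'=0\}$, which is irreducible. The finite map $\Phi|_{\mathcal L'}$ has a fiber consisting of one reduced point, so it is birational onto its image. Since $\Phi$ is bilinear, the image has degree $2\binom{n-2}{k-1}=B(n,2)$.

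Let $g=\frac12F^\top Q^{-1}F$, where $F=(F_1,\dots,F_k)^\top$. It is irreducible because $k\ge3$. Given $(p,\alpha)\in\mathcal L'$ with $p\in\mathbb A$, choose $v$ with $v_+=0$ and $F(v)=Q\alpha'$. Then
$$g(p+tv)=0,\qquad\nabla g(p+tv)=t\sum_j\alpha_j\nabla F_j .$$
With $\lambda=(\alpha_0,1/t)$ and $t\to0$, these are unbounded solutions whose data tend to (3.1). So $\Phi(\mathcal L')\subset\mathcal V_\infty$. ∎

### 3.3. New Models

Let $d\ge3$ and $n\ge5$. Put $a=\lfloor d/2\rfloor$, $b=\lceil d/2\rceil$ and $c=\lfloor d/3\rfloor$. The plan is to build a hypersurface with a singularity of type $A_4$ along $Z$, whose limiting normals there are normals of $Y$. The identity
$$y_1y_2+y_1x^2+y_2^2x=\big(y_1+x(y_2-x^2)\big)(y_2+x^2)+x^5$$
shows that degree three suffices for such a singularity.

**Step 1.** Choose $r\ge0$ with $k=2r+2\le n-3$, and set $(d_1,\dots,d_k)=(c,c,a,b,\dots,a,b)$. The value of $r$ is fixed in Lemma 3.6.

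**Step 2.** Choose transversal rational forms $F_1,\dots,F_k$ of these degrees, with a common zero in $\Delta$. Then choose a rational form $G$ of degree $c$ satisfying Lemma 3.1(ii), such that $F_1,\dots,F_k,G$ are transversal and $Z\cap\Delta\neq\emptyset$. These choices are possible because having a transversal common zero in $\Delta$ is a nonempty Euclidean open condition on real coefficients.

**Step 3.** Choose a general rational linear form $\ell$ and general rational numbers $\theta_0,\dots,\theta_r$. On $\mathbb A$, put

$$g=F_1F_2+F_1G^2+F_2^2G+\ell F_1^2+\theta_0F_2^3+\sum_{i=1}^r\theta_iF_{2i+1}F_{2i+2}.\tag{3.3}$$

**Step 4.** Homogenize $g$ with $p_+$. Its degree is at most $d$.

### 3.4. Correctness of the Construction

We prove that the equation of $W$ is an essential factor. Lemmas 3.2 and 3.3 are global. Lemmas 3.4 and 3.5 count the solutions near $Z$. Lemma 3.6 estimates the degree.

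**Lemma 3.2.** *The polynomial $g$ is irreducible over $\mathbb C$, and $\operatorname{Sing}X=Z\cap\mathbb A$.*

*Proof.* As $\ell$ and $\theta$ vary, (3.3) spans a linear system on $\mathbb A$. Its base locus is given by $F_1=F_2=0$ and $F_{2i+1}F_{2i+2}=0$ for all $i$. By Bertini's theorem, $dg\neq0$ on $X$ outside this locus. On the base locus,
$$dg=G^2dF_1+\sum_i\theta_i(F_{2i+1}dF_{2i+2}+F_{2i+2}dF_{2i+1}).$$
Only differentials of vanishing forms have nonzero coefficients here. By transversality, $dg=0$ exactly when $G$ and all $F_j$ vanish.

The system contains $F_1^2$ and all $p_iF_1^2$, so it embeds $\mathbb A\setminus\{F_1=0\}$. Its general member is therefore irreducible on this open set, again by Bertini's theorem. Finally, $F_1$ is irreducible and does not divide $g$. ∎

**Lemma 3.3.** *We have $W\not\subset\mathcal V_J$.*

*Proof.* The set $\mathcal D$ of data with a degenerate solution is constructible. It is not dense: Sard's theorem applies at nonsingular points of $X$, and singular points give $u=\lambda_1p$. If $W\subset\overline{\mathcal D}$, then $W$ is a component of $\overline{\mathcal D}$, so its general point lies in $\mathcal D$. We rule this out by considering three kinds of solutions.

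*Solutions with $\lambda_2=0$.* Their data lie in the irreducible hypersurface $\{g=0\}$. It contains $Y$, so it differs from $W$.

*Solutions with $F_1(p)=0$.* Let $X'$ be a component of $X\cap\{F_1=0\}$; it has dimension $n-3$. The data of solutions with $p\in X'$ form an irreducible set of dimension at most $n-1$ that contains $X'$. If its closure contains $W$, it equals $W$. In that case $X'$ is a component of $W\cap\{F_1=0\}\cap\mathbb A$.

This intersection has pure dimension $n-3$, because $Y\not\subset W$. Its finitely many components do not depend on $\ell$ or $\theta$. The form $F_2$ vanishes identically on none of them, because $\{F_1=F_2=0\}$ is irreducible and contains $Y$. So for general $\theta_0$, the polynomial $g$ vanishes identically on none of them, and $X'$ is not among them.

*Solutions with $\lambda_2F_1(p)\neq0$.* Fix $\theta$ and $u\in W\cap(\mathbb C^*)^n$. Write $g=F_1^2(\psi+\ell)$ and $\mu=1/(\lambda_2F_1^2)$. After an invertible change of equations and unknowns, the system becomes
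$$\psi+\ell=0,\qquad d\psi+d\ell=\mu\,dL_u .$$
These equations prescribe the value and the differential of the affine function $\ell$ at $p$. So they read $\ell=\Theta(p,\mu)$, where $\Theta$ is a morphism between smooth $n$-dimensional varieties. Degenerate solutions are critical points of $\Theta$, and by Sard's theorem there are none for general $\ell$.

Hence the constructible set of bad triples $(u,\theta,\ell)$ is not dense in $W\times\mathbb C^{r+1}\times\mathbb C^n$. For general $(\theta,\ell)$, the bad $u$ are then not dense in $W$. ∎

**Lemma 3.4.** *Near each point of $Z\cap\Delta$, there are real analytic coordinates $(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-2-k}$ on $\Delta$ in which*
$$g=\tfrac12y^\top Q^{-1}y+x^5,$$
*with $Q$ constant, symmetric and invertible. Moreover, $Z=\{x=0,\,y=0\}$, and $\{y=0\}$ is tangent to $Y$ along $Z$.*

*Proof.* Start with coordinates $x=G$, $y_j=F_j$ and $z$. The Hessian of $g$ in $y$ is invertible on $Z$, and $\partial_yg=(x^2,0,\dots,0)$ at $y=0$. So $\partial_yg=0$ has a unique local solution $y=\gamma(x,z)$, and $\gamma=O(x^2)$.

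The equation $\partial_{y_2}g=0$ then gives $\gamma_1=O(x^3)$. The other equations give $\gamma_2=-x^2+O(x^3)$ and $\gamma_j=O(x^6)$ for $j\ge3$. Hence
$$g(x,\gamma,z)=\gamma_1(\gamma_2+x^2)+\gamma_2^2x+O(x^6)=x^5(1+O(x)).$$
Apply the Morse lemma with parameters to $y-\gamma$, and absorb a fifth root of the unit $1+O(x)$ into $x$. Tangency holds because $\gamma=O(x^2)$. ∎

In these coordinates, put $\eta=\partial_yL_u(p)$ and $q=\frac12\eta^\top Q\eta$. Both are analytic in $(p,u)$.

**Lemma 3.5.** *Let $p^*\in Z$ lie in such a chart, and let $u^*\in\Delta$. Suppose that $p^*$ is a nondegenerate critical point of $L_{u^*}$ on $\{y=0\}$, and that $q^*=q(p^*,u^*)\ne0$. Then there is an analytic function $x_0(u)$, with $x_0(u^*)=0$ and $dx_0(u^*)\ne0$, whose zero set lies in $W$ and which has the following property.*

*For every sufficiently small neighborhood $P$ of $p^*$, and all real $u$ close enough to $u^*$, the number of real solutions with $p\in P$ is two if $q^*x_0(u)<0$, and zero otherwise. For these solutions, $|\lambda_2|\to\infty$ as $u\to u^*$.*

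*Proof.* The equations are
$$\eta=\lambda_2Q^{-1}y,\qquad\partial_xL_u=5\lambda_2x^4,\qquad\partial_zL_u=0,\qquad g=0 .$$
Near $(p^*,u^*)$ we have $q\neq0$. So $\lambda_2\ne0$, $y=Q\eta/\lambda_2$ and $x^5=-q/\lambda_2^2\neq0$. Put $t=1/(\lambda_2x^2)$. The system becomes

$$x=-qt^2,\qquad y=q^2t^5Q\eta,\qquad\partial_xL_u=5q^2t^3,\qquad\partial_zL_u=0 .\tag{3.4}$$

Conversely, each solution of (3.4) with $t\ne0$ gives a solution with $\lambda_2=1/(q^2t^5)$. This correspondence is bijective. By the first equation, $t$ is small when $P$ is small.

At $(p,u,t)=(p^*,u^*,0)$, the last three equations have invertible Jacobian in $(x,y,z)$, by nondegeneracy. They therefore define an analytic point $p(u,t)$. Since $t$ enters them only through $t^3$ and $t^5$, the $x$-coordinate of this point has the form $x_0(u)+t^3x_1(u,t)$. The first equation becomes
$$x_0(u)=-t^2(q+tx_1).$$
The right side is strictly monotone on each side of $t=0$, and its sign is that of $-q^*$. This gives the count. As $u\to u^*$, we have $t\to0$, so $|\lambda_2|\to\infty$.

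Finally, $p(u,0)$ is the critical point of $L_u$ on $\{y=0\}$. The map $u\mapsto p(u,0)$ is a submersion onto this manifold, because the linear map $u\mapsto dL_u(p^*)$ is surjective. So $dx_0(u^*)\ne0$. If $x_0(u)=0$, then $p(u,0)$ lies in $Z$. By tangency it is critical on $Y$, so $u\in W$. ∎

**Lemma 3.6.** *For some $r$ in Step 1, the degree (3.2) is at least $d^{n-1}/(3750\sqrt n)$.*

*Proof.* For $d\ge3$ we have $c\ge d/5$, $2c+1\ge3d/5$ and $ab\ge2d^2/9$. If $n\le6$, then $r=0$ gives $D\ge c^{n-1}\ge d^{n-1}/3125$.

Let $m=n-5\ge2$. For $1\le r\le m/2$, formula (3.2) gives
$$D\ge c^3(2c+1)T_r,\qquad T_r=(ab)^rh_{m-2r}(a,b,\dots,a,b),$$
where the pair $a,b$ occurs $r$ times.

Take an alphabet with $a$ red and $b$ blue letters. Consider the $ab\,d^{m-2}$ words of length $m$ that start red and end blue. Exactly $T_r$ of them have $r$ maximal red runs.

Changing one interior letter changes the number of red runs by at most one. By the Efron–Stein inequality (Boucheron et al., 2013, Corollary 3.2), this number has variance at most $m/4$ for a uniformly random word. By Chebyshev's inequality, three quarters of the words have $r$ within $\sqrt m$ of the mean. There are at most $3\sqrt m$ such values of $r$. So for one of them,
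$$T_r\ge\frac{ab\,d^{m-2}}{4\sqrt m}\ge\frac{d^m}{18\sqrt n}.$$
Multiplying by $c^3(2c+1)\ge3d^4/625$ proves the claim. ∎

**Proof of Theorem 2.3(ii).** Let $w_0\in\mathbb Q[u]$ be the equation of $W$. By Lemmas 3.1 and 3.6, it is irreducible over $\mathbb C$, has the required degree, and contains all monomials.

Fix $p^0\in Z\cap\Delta$ and a chart from Lemma 3.4. The real pairs $(p^*,u^*)\in\mathcal L_Z$ near $(p^0,p^0)$, with $u^*\in\Delta$, are parametrized by $p^*\in Z$ and small $\eta\in\mathbb R^k$. Those with $q\neq0$ are Zariski dense in $\mathcal L_Z$.

For each such pair, $p^*$ is critical for $L_{u^*}$ on $\{y=0\}$. The Hessian is negative definite at $(p^0,p^0)$, and hence nearby. So Lemma 3.5 applies and gives $u^*\in\mathcal V_\infty$. Therefore $W\subset\mathcal V_\infty$, and $w_0$ divides $w$.

By Lemmas 3.1 and 3.3, we can choose the pair so that $u^*\notin\mathcal V_J$, $\nabla w(u^*)\ne0$, and $u^*$ has only one preimage in $\mathcal L_Z$. Near $u^*$, the real hypersurfaces $\{x_0=0\}$ and $\{w_0=0\}$ then coincide.

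The positive solutions at $u^*$ are finite in number and nondegenerate. Each continues uniquely to nearby data and stays outside a small $P$. We claim that, for $u$ near $u^*$, there are no further positive solutions outside $P$. Otherwise, take a sequence of them with $u\to u^*$ and with $p$ tending to a point $p'\neq p^*$. By Lemma 2.6, $p'\in\Delta$.

- If $p'\notin Z$, then $dg(p')\ne0$ and the multipliers converge. The limit is a positive solution at $u^*$, which contradicts unique continuation.
- If $p'\in Z$, use Lemma 3.4 at $p'$. On $X$ we have $|x|^5=O(|y|^2)$, so $x^4=o(|y|)$. Since $\lambda_2y=Q\,\partial_yL_u$ is bounded, $\partial_xL_u=5\lambda_2x^4\to0$. Also $\partial_zL_u=0$. Hence $(p',u^*)\in\mathcal L_Z$, which contradicts uniqueness of the preimage.

Thus $\nu$ equals $\nu(u^*)$ on one side of $W$ and $\nu(u^*)+2$ on the other. So $w_0$ is essential. ∎

**Proof of Corollary 2.4.** The algorithm substitutes $u_1=v_1$ and $u_j=v_j+a_{j-1}v_1$. For each $i\le\deg NLFactor$, it lists the monomials of degree $i$ in $v_2,\dots,v_n$ that respect upper bounds on the partial degrees of $NLFactor$. Its number of samplings is the length of the longest list. Theorem 2.2 now gives the upper bound.

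In our model, $w_0$ contains $v_j^D$ for each $j\ge2$. So all $\binom{D+n-2}{n-2}$ monomials of degree $D$ are listed. The asymptotics follow from $(x/n)^{n-2}\le\binom{x+n-2}{n-2}\le(x+1)^{n-2}$. The last claim follows by counting the terms of $w_0$. ∎

### 3.5. Running Examples

**Example 3.7 (A Cubic with Nine States).** Take $n=9$, $d=3$ and $r=1$. Then $F_4$ is a quadric, and $F_1,F_2,F_3,G$ are linear. The essential factor has degree
$$D=2h_3(1,1,1,1,2)=2(20+20+16+8)=128 .$$
It has $\binom{136}{8}>2\cdot10^{12}$ terms. The algorithm of Tang et al. needs at least $\binom{135}{7}>10^{11}$ samplings.

**Example 3.8 (A Prescribed Classification).** Write $\bar p=(p_1+p_2,p_3,\dots,p_n)$, and define $\bar u$ likewise. Let $\phi$ be any rational form in $n-1$ variables that takes both signs on the positive orthant. On $\mathbb A$, put
$$g=(p_1-p_2)^2-\varepsilon^2(p_1+p_2)^2\phi(\bar p)^5 .$$
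This is irreducible, since $\phi$ is not a square. We show that for small rational $\varepsilon>0$, and all $u\in\Delta$ with $\phi(\bar u)\ne0$,
$$\nu(u)=1+\operatorname{sign}\phi(\bar u).$$
Example 1.1 is a special case.

A solution at a singular point has $u=p$, and hence $\phi(\bar u)=0$. So only the nonsingular part of the model matters. It consists of two sheets over $\{\phi(x)>0\}$, where $x=\bar p$. They are given by $p_1-p_2=\sigma x_1$, with $\sigma=\pm\varepsilon\max(\phi,0)^{5/2}$. On either sheet, up to a constant,
$$L_u=\sum_i\bar u_i\log x_i+\psi(x),\qquad\psi=u_1\log(1+\sigma)+u_2\log(1-\sigma).$$

This formula defines a $C^2$ function on the whole open simplex. For small $\varepsilon$, independent of $u$, the gradient and Hessian of $\psi$ have norm at most $1/5$. The function tends to $-\infty$ at the boundary, so it has a critical point. Every critical point satisfies
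$$\bar u_i/x_i=1+\langle x,\nabla\psi\rangle-\partial_i\psi\ge3/5 .$$
For two critical points $x$ and $x'$, we obtain
$$\tfrac35|x-x'|^2\le\sum_i\frac{\bar u_i(x_i-x_i')^2}{x_ix_i'}=\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\le\tfrac15|x-x'|^2 .$$
So the critical point is unique.

Since $\nabla\psi=0$ on $\{\phi\le0\}$, the critical point lies there exactly when $\phi(\bar u)\le0$, and it then equals $\bar u$. Each sheet therefore carries one solution if $\phi(\bar u)>0$, and none otherwise. As $u$ tends to a point of $\Delta$ with $\phi(\bar u)=0$, both solutions tend to a singular point. By Section 2.3, the limiting data lie in $\mathcal V_\infty$.

## 4. Testing Models

We apply Theorem 2.5 to Models A.1–A.9 of Tang et al. (2026). No machine computation is needed.

**Lemma 4.1.** *Let $X$ be an irreducible affine hypersurface whose projective closure has a smooth dual variety. Then $\operatorname{Sing}\Lambda$ has codimension at least two in $\Lambda$.*

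*Proof.* By biduality (Gelfand et al., 1994, Chapter 1), $\Gamma$ is the projectivized conormal bundle of the dual variety, so it is smooth. The part of $\Lambda$ with $\xi\neq0$ is a $\mathbb C^*$-bundle over an open subset of $\Gamma$. Hence $\operatorname{Sing}\Lambda\subset\operatorname{Sing}X\times\{0\}$. ∎

**Corollary 4.2.** *For every quadric hypersurface model, and for each of Models A.1–A.9, no factor of $w$ is essential.*

*Proof.* The dual of an irreducible quadric is a smooth quadric in a linear subspace. So Lemma 4.1 and Theorem 2.5 settle all quadrics, including Model A.3. We check the dimension condition of Theorem 2.5 for the others.

- **A.1.** The invariant $p_{12}p_{23}p_{31}+p_{13}p_{21}p_{32}$ has no zero in $\Delta$.
- **A.2.** We have $\partial g/\partial p_1>0$ on $\Delta$, so $X$ has no singular point there.
- **A.4, A.6.** The dual varieties consist of the rank-one symmetric and general $3\times 3$ matrices. Both are smooth.
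- **A.5.** In the coordinates $q_2,\dots,q_8$ on $\mathbb A$, the variety is the smooth graph $q_2=q_3=q_5$, $q_4=q_6$, $q_8=q_5q_7$.
- **A.7.** The dual of the Hankel determinant is the image of the map $\mathbb P^2\to\mathbb P^4$ that squares a binary quadratic form. This map is an injective immersion, so its image is smooth.
- **A.8.** Replace the coordinate $q_8$ on $\mathbb A$ by $q_8-q_2q_7$. Then $X$ is the quadric $q_3q_6=q_4q_5$ inside a coordinate hyperplane. So $\Lambda$ is the conormal variety of that quadric times a line.
- **A.9.** In affine coordinates, $X$ is $t^2=xyz$, and $\dim\Lambda=4$. Where $z\ne0$, the coordinate change $x\mapsto xz$ turns $X$ into a quadric, and similarly where $x\neq0$ or $y\ne0$. Only the origin remains. On $\Lambda$ we have $4\xi_x\xi_y=z\xi_t^2$ and its two permutations. So the fiber over the origin satisfies $\xi_x\xi_y=\xi_y\xi_z=\xi_x\xi_z=0$, and has dimension at most two. ∎

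## 5. Discussion

On the nine testing models, filtering removes every factor of $w$: for data outside $\mathcal V_\infty$, the chambers of the discriminant locus determine the number of positive solutions. This does not cover data lying on $\mathcal V_\infty$ itself, or real solutions outside the simplex. For those, $w$ may still be needed.

In the worst case, the picture changes from degree three on. When $n$ or $d$ is fixed, one essential irreducible factor can be within a constant factor of the largest possible degree of $NLFactor$.

Two questions remain. First, when $n$ and $d$ both grow, our bounds differ by a factor $O(\sqrt{\min(n,d)})$, and we do not know whether $\deg NLFactor=O(d^{n-1}/\sqrt n)$ holds uniformly. Second, Corollary 2.4 concerns dense interpolation and expanded output. It does not exclude shorter representations of essential factors, such as straight-line programs.
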